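# Statistical and computational limits of counterfactual density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the density of a potential outcome when the propensity score and the conditional outcome density are too rough for the oracle rate to be guaranteed. In a Hölder model of fixed dimension, we find the minimax rate in $L_q$ risk, up to logarithmic factors, for all $1\le q\le\infty$. It can be polynomially faster than the rate conjectured by analogy with conditional treatment effects. We then show that it need not be attainable in polynomial time. We construct a polynomial-time estimator whose $L_q$ risk is the minimax rate for $L_{2q}$. Under the planted clique hypothesis, we prove that this exponent is optimal among polynomial-time estimators throughout an explicit region of smoothness parameters. A statistical–computational gap occurs for some smoothness parameters exactly when $2<q<\infty$, even with one covariate and one outcome.

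## 1 Introduction

The density of a potential outcome records features of a treatment effect, such as new modes or a thinner tail, that an average does not show. When treatment is unconfounded given covariates $X$, this density is

$$p(y)=\int \nu(y\mid x)\,d\mathbb P(x), \tag{1}$$

where $\nu$ is the conditional outcome density among the treated. Kim, Kim and Kennedy (2018) bounded the pointwise and integrated $L_q$ risks of a doubly robust kernel estimator of $p$, for $2\le q<\infty$. If the nuisance functions are estimated well enough, their estimator matches an oracle who sees the potential outcomes. They left open the minimax rate when the oracle cannot be matched, and conjectured that it resembles the rate for the conditional average treatment effect (CATE).

We answer this question over Hölder classes, and find that the answer depends on whether computation is restricted. Let $X\in[0,1]^k$ and $Y\in[0,1]^d$. Let the propensity score, the maps $x\mapsto\nu(y\mid x)$, and $p$ have smoothness $\alpha$, $\beta$ and $\gamma$. Define

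$$\sigma=\alpha+\beta,\qquad \kappa=k+2\sigma+\frac{\sigma d}{\gamma},\qquad \rho=\min\Big\{2(\alpha-\beta)_+,\ \frac{\sigma d}{\gamma}\Big\},$$

$$R_n(q)=n^{-\frac{\gamma}{2\gamma+d}}+n^{-\frac{2\sigma}{\kappa-\rho}}+n^{-\frac{2(\sigma+\rho/q)}{\kappa}}. \tag{2}$$

We show that the minimax $L_q$ rate is $R_n(q)$, and that the rate $R_n(2q)$ is attainable in polynomial time. If $\gamma\ge d/2$ and $2(\alpha-\beta)\le\sigma d/\gamma$, then no polynomial-time estimator improves on $R_n(2q)$ by a power of $n$, unless the planted clique hypothesis fails.

For example, take $k=16$, $d=1$, $\alpha=3$, $\beta=\gamma=1$ and $q=6$. The CATE analogy predicts the rate $n^{-12/42}$. The minimax rate is $n^{-14/42}$, which is the oracle rate. The best polynomial-time rate is $n^{-13/42}$.

The reason is that all outcome values share one propensity score. As a function of $y$, the bias left by covariate adjustment therefore lies in an ellipsoid, whose shape can be learned from pairs of treated units with similar covariates. For large $q$, the most costly biases are concentrated on a small set of outcome values. Locating that set is a sparse principal component problem, although the model makes no sparsity assumption.

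### Relation to previous work

Doubly robust counterfactual density estimation was proposed by Robins and Rotnitzky (2001) and analyzed by Kim, Kim and Kennedy (2018). Kennedy, Balakrishnan and Wasserman (2023) treated finite-dimensional projections. Our second-order statistics and mixture construction build on the theory for counterfactual means of Robins et al. (2009, 2017).

Kennedy et al. (2024) found the pointwise minimax rate for the CATE. Liu and Neykov (2026) showed that the same exponent holds in $L_2$ and $L_\infty$. A counterfactual density rate based on the same localized method has been announced in talks by E. H. Kennedy, so we claim no novelty for $q=\infty$. The idea of bounding confounding bias through the covariance of many outcomes appears in sensitivity analysis (Zheng et al., 2024).

Planted clique lower bounds are well established in high-dimensional statistics (Berthet and Rigollet, 2013; Ma and Wu, 2015). We use the Gaussianization, cloning and rotation steps of Ma and Wu (2015), Brennan, Bresler and Huleihel (2018), Brennan and Bresler (2020), and Bresler and Jiang (2023). These steps do not suffice here. Our data carry side information that makes the hidden structure easy to detect, so we must prove that recovery is hard where detection is not. Schramm and Wein (2022) obtained results of that kind for low-degree polynomials. We know of no earlier computational gap in a causal model of fixed dimension defined by Hölder conditions.

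### Overview of contributions

We make three main contributions. First, we determine the minimax rate for every $q$ (Theorems 3.1 and 3.2). Second, we give a spectral estimator with rate $R_n(2q)$ (Theorem 3.1). Third, we prove a matching computational lower bound by turning a random graph into an observational study (Theorem 4.1). All proofs are in the Supplementary Materials.

## 2 Preliminaries

### 2.1 Setup and Identification

We observe $n$ independent copies of $Z=(X,A,Y)\in[0,1]^k\times\{0,1\}\times[0,1]^d$. Let $\pi(x)=\mathbb P(A=1\mid X=x)$, and fix $L\ge4$. The density $p$ of $Y^1$ is identified by (1) under the following conditions.

- **(C1)** *Consistency:* $Y=Y^1$ when $A=1$.
- **(C2)** *No unmeasured confounding:* $A$ and $Y^1$ are independent given $X$.
- **(C3)** *Positivity:* $\pi\ge1/L$.

Write $\lfloor s\rfloor$ for the largest integer strictly below $s$. The Hölder ball $\Sigma(s,L)$ consists of functions whose derivatives of orders $0,\dots,\lfloor s\rfloor$ are bounded by $L$, and whose highest derivatives are $(s-\lfloor s\rfloor)$-Hölder with constant $L$.

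Let $w$ be the density of $X$, and $g$ its density given $A=1$. For $\alpha,\beta,\gamma>0$, the model $\mathcal P$ consists of the laws satisfying (C1)–(C3) and:

- **(A1)** $\pi\in\Sigma(\alpha,L)$.
- **(A2)** $\nu(y\mid\cdot)\in\Sigma(\beta,L)$ for every $y$.
- **(A3)** $p\in\Sigma(\gamma,L)$.
- **(A4)** $g\ge1/L$ and $g\in\Sigma(\eta,L)$, where $\eta=\max(\alpha,\beta,k\gamma/d)$.

As in Robins et al. (2017), the design condition is placed on $g$. It sets aside the separate effect of a rough design (Hou and Li, 2026). Our estimators do not know $g$, while our lower bounds hold even when $g\equiv1$ is known.

**Notation.** Function norms are with respect to Lebesgue measure. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm. Constants may depend on $q$ and the model parameters, and $n$ is always sufficiently large. A quantity is *negligible* if it is smaller than every inverse power of the problem size. We put $\ell=\log n$ and

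$$r_0=n^{-\gamma/(2\gamma+d)},\qquad r_1=n^{-2\sigma/(\kappa-\rho)},\qquad r_\infty=n^{-2\sigma/\kappa}.$$

Note that $r_\infty>r_0$ if and only if $\kappa<2k$. If $\kappa\ge2k$, then $R_n(q)\asymp r_0$ for all $q$.

### 2.2 Polynomial-Time Estimators and Planted Cliques

A possibly randomized estimator is *polynomial-time* if it can be computed, and then evaluated at any point, in time polynomial in $n$. As is customary for statistical reductions, algorithms may use real arithmetic, elementary functions, eigendecompositions, and uniform and Gaussian sampling.

The planted clique problem with exponent $\epsilon$ is to test between an Erdős–Rényi graph $G(m,1/2)$ and the same graph with a clique added on $\lceil m^{1/2-\epsilon}\rceil$ uniformly chosen vertices. We use a weak form of the standard conjecture (Bresler and Jiang, 2023, Conjecture 1).

- **(PC)** For every $\epsilon\in(0,1/2)$ and every randomized polynomial-time test, the sum of the type I and type II errors has a positive lower limit as $m\to\infty$.

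Section 3 does not use (PC).

## 3 Counterfactual Density Estimation

### 3.1 Proposed Estimators

We first reduce (1) to a bilinear functional of two Poisson intensities.

**Lemma 3.1.** *In polynomial time one can construct an estimate $\hat g$ and point sets $\mathcal N_0,\dots,\mathcal N_3$ with the following properties. Put $u=w/\hat g$, $v(x,y)=g(x)\nu(y\mid x)$ and $n'=n/(24L)$. With probability $1-O(n^{-5})$ over $\hat g$:*

*(a) $\sup_y|p(y)-\int u(x)v(x,y)\,dx|\lesssim\ell r_0$.*

*(b) On every dyadic cube of side at most $n^{-1/k}$, the functions $u$ and $v(\cdot,y)$ have uniformly bounded Hölder norms of orders $\alpha$ and $\beta$.*

*(c) Given $\hat g$, and up to negligible total variation, the $\mathcal N_i$ are independent Poisson processes. The intensity is $n'u$ for $i=0$ and $n'v$ for $i=1,2,3$.*

Let $\Pi_\delta$ be the orthogonal projection onto piecewise polynomials of degree at most $\lfloor\eta\rfloor$ on the dyadic cubes of side $\delta$. Let $\delta_*$ be the largest dyadic side length not exceeding $n^{-1/k}$.

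A *layer* of scale $\delta$ is an orthonormal family $\{\sqrt K e_m:m\le K\}$, where $K=\delta^{-k}$, $e_m$ is supported on the $m$th cube, and $|e_m|\lesssim1$. The range of $\Pi_{\delta_*}$ has a basis made of $O(1)$ *base layers*. For each $\delta\le\delta_*$, the range of $\Pi_{\delta/2}-\Pi_\delta$ has a basis made of $O(1)$ *detail layers* of scale $\delta$. Together these form a multiwavelet basis of $L_2$ (Alpert, 1993).

Partition the outcome space into congruent cubical bins $I_1,\dots,I_D$. For a given layer, define

$$U_m=K\!\int e_mu,\qquad V_{ml}=KD\!\int\!\!\int_{I_l}e_m(x)v(x,y)\,dy\,dx,\qquad \theta=\frac{V^\top U}{K},\qquad \Gamma=\frac{V^\top V}{K}.$$

By Parseval's identity, the average of $\int uv\,dx$ over $I_l$ is the sum of $\theta_l$ over all layers. On a detail layer, Taylor's theorem gives

$$|U_m|\le a:=C\delta^\alpha,\qquad |V_{ml}|\le b:=C\delta^\beta$$

for a constant $C\ge1$. For large $n$ we have $a,b\le1$. The Cauchy–Schwarz inequality then gives the ellipsoid constraint

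$$|c^\top\theta|^2\le a^2\,c^\top\Gamma c\qquad\text{for all }c\in\mathbb R^D. \tag{3}$$

The empirical coefficients are

$$\hat U_m=\frac K{n'}\sum_{x\in\mathcal N_0}e_m(x),\qquad \hat V^{(i)}_{ml}=\frac{KD}{n'}\sum_{(x,y)\in\mathcal N_i}e_m(x)\mathbf 1(y\in I_l).$$

Each is set to zero if its process has more than $\ell$ points over cube $m$. Let $\hat\theta=\hat V^{(3)\top}\hat U/K$, and let $\hat\Gamma$ be the symmetric part of $\hat V^{(1)\top}\hat V^{(2)}/K$. Their effective sample size is $N=n^2/K$, the order of the number of pairs sharing a cube.

We give two ways to improve $\hat\theta$ on a detail layer. For a target accuracy $t\le ab$, put

$$F=\frac{Da^4+a^2b^2}{Nt^4},\qquad \zeta=\frac{\ell^4t^2}{a^2},\qquad c_S=\frac{\mathbf 1_S}{|S|}\quad\text{for }S\subset\{1,\dots,D\}.$$

Both algorithms return $\tilde\theta=0$ if $F\ge1$.

**Algorithm 1** (subset search).

1. Consider all sets $S$ of size $s=\lceil FD\rceil$. Put $\hat\Delta(S,S')=(c_S-c_{S'})^\top\hat\Gamma(c_S-c_{S'})$.
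2. Choose a maximal family $\mathcal M$ of these sets whose distinct members satisfy $\hat\Delta>2\zeta$. Assign to each $S$ some $S^*\in\mathcal M$ with $\hat\Delta(S,S^*)\le2\zeta$.
3. Return a vector $\tilde\theta$ minimizing $\max_S|c_{S^*}^\top\hat\theta-c_S^\top\tilde\theta|$.

**Algorithm 2** (spectral projection).

1. Let $Q$ project onto the eigenvectors of $\hat\Gamma/D$ with eigenvalues above $2\zeta\sqrt F$.
2. Return $\tilde\theta=Q\hat\theta$.

**Lemma 3.2.** *In the Poisson model of Lemma 3.1, let $K$ and $D$ be at most polynomial in $n$. Let $\mathsf f$ be the fraction of indices $l$ with $|\tilde\theta_l-\theta_l|>\ell^4t$. There is an event $\mathcal G$ of probability $1-O(n^{-5})$ such that*

$$\mathbb E(\mathsf f\,\mathbf 1_{\mathcal G})\lesssim F\ \text{ for Algorithm 1},\qquad \mathbb E(\mathsf f\,\mathbf 1_{\mathcal G})\lesssim\sqrt F\ \text{ for Algorithm 2}.$$

The square root is what changes $q$ into $2q$. It remains to combine layers and target accuracies.

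**Algorithm 3.** Let $t_j=2^{-j}$, and let $J$ be the last index with $t_J\ge\max(r_0,r_1)$. Carry out Steps 1–3 for each $t\in\{t_0,\dots,t_J\}$.

1. Take $D\asymp t^{-d/\gamma}$ bins, grouped into cubical blocks of $(\lfloor\gamma\rfloor+1)^d$ bins. Define $\delta_-=t^{1/\sigma}$ and $\delta_+=(n^2t^{2+d/\gamma})^{-1/k}$.
2. Discard the detail layers with $\delta<\delta_-$. Use $\tilde\theta$ on detail layers with $\delta_-\le\delta<\delta_+$, and $\hat\theta$ on all other retained layers. Sum these vectors to estimate the bin averages of $p$.
3. On each block, let $\hat p_t$ be the polynomial of degree at most $\lfloor\gamma\rfloor$ in each variable that has these bin averages.
4. Start from $\tilde p_{-1}=0$. Let $\tilde p_j(y)$ be the point of the interval $\tilde p_{j-1}(y)\pm3\ell^6t_j$ nearest to $\hat p_{t_j}(y)$. Return $\tilde p_J$.

Call the result $\hat p^{\,\mathrm{ss}}$ when Algorithm 1 is used, and $\hat p^{\,\mathrm{sp}}$ when Algorithm 2 is used. Neither depends on $q$, and $\hat p^{\,\mathrm{sp}}$ is polynomial-time.

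### 3.2 Risk Bounds

**Theorem 3.1.** *For all $\alpha,\beta,\gamma>0$ and $1\le q\le\infty$,*

$$\sup_{\mathcal P}\mathbb E\|\hat p^{\,\mathrm{ss}}-p\|_q\lesssim\ell^8R_n(q),\qquad \sup_{\mathcal P}\mathbb E\|\hat p^{\,\mathrm{sp}}-p\|_q\lesssim\ell^8R_n(2q).$$

**Theorem 3.2.** *For all $\alpha,\beta,\gamma>0$ and $1\le q\le\infty$,*

$$\inf_{\hat p}\sup_{\mathcal P}\mathbb E\|\hat p-p\|_q\gtrsim R_n(q).$$

Theorem 3.2 and the computational lower bound use the same family of laws. Fix nonzero, sufficiently smooth piecewise polynomials $B$ and $\Psi$, supported inside $(0,1)^k$ and $(0,1)^d$. Choose them to have integral zero and absolute value at most one, with $\Psi=1$ on some cube.

For integers $1/\delta$ and $1/h$, let $B_m$ and $\Psi_l$ be their copies, of unchanged height, on the $K=\delta^{-k}$ covariate cubes and $D=h^{-d}$ outcome bins. For $\omega\in\{\pm1\}^K$ and $\xi\in[-1,1]^D$, put $B_\omega=\sum_m\omega_mB_m$ and $\Psi_\xi=\sum_l\xi_l\Psi_l$. With $\mathbb Q$ the uniform law of $Z$, define

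$$\frac{d\mathbb P_{\xi,\omega}}{d\mathbb Q}=1+B_\omega(X)\{a(1-A)+bA\Psi_\xi(Y)\}, \tag{4}$$

where $a,b>0$ are now free amplitudes. Direct calculation gives

$$g\equiv1,\qquad \pi=\frac1{2+aB_\omega},\qquad \nu=1+bB_\omega\Psi_\xi,\qquad p=1+\frac{ab}2\|B\|_2^2\,\Psi_\xi. \tag{5}$$

Thus $\mathbb P_{\xi,\omega}\in\mathcal P$ whenever $a/\delta^\alpha$, $b/\delta^\beta$ and $ab/h^\gamma$ are below a small constant. The target does not depend on $\omega$. We write $\mathbb M_\xi$ for the average of $\mathbb P_{\xi,\omega}^n$ over uniform $\omega$.

#### 3.2.1 Connections to minimax bounds for conditional effects

The analogue of the CATE rate is

$$R_n(\infty)\asymp n^{-\gamma/(2\gamma+d)}+n^{-1/\{1+d/(2\gamma)+k/(2\sigma)\}}.$$

By Theorems 3.1 and 3.2, this is the correct rate up to logarithms when $q=\infty$, when $\alpha\le\beta$, or when $\kappa\ge2k$. In every other case the minimax rate is polynomially faster, and so is the rate of the spectral estimator.

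## 4 Computational Lower Bound

Our main result shows that the loss from $R_n(q)$ to $R_n(2q)$ can be unavoidable.

**Theorem 4.1.** *Assume (PC), and suppose that*

$$\gamma\ge d/2,\qquad 2(\alpha-\beta)\le\sigma d/\gamma. \tag{6}$$

*For every $q\in[1,\infty]$, every $\epsilon'>0$ and every polynomial-time estimator $\hat p$,*

$$\sup_{\mathcal P}\mathbb E\|\hat p-p\|_q\ge n^{-\epsilon'}R_n(2q)\qquad\text{for all large }n.$$

**Corollary 4.1.** *(a) If $q\le2$ or $q=\infty$, then $\hat p^{\,\mathrm{sp}}$ is minimax optimal up to logarithms for all $\alpha,\beta,\gamma$.*

*(b) Assume (PC). For every $2<q<\infty$ and all $k,d\ge1$, there are $\alpha,\beta,\gamma$ for which every polynomial-time estimator misses the minimax rate by a power of $n$.*

The proof of Theorem 4.1 consists of two reductions.

### 4.1 From a Graph to a Spiked Matrix with Side Information

A GOE matrix is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. Fix $\epsilon\in(0,1/4)$. For $f\in[D^{-1/2},1]$ and $\ell_D=\log D$, consider the observations

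$$z=\frac{\vartheta}{2\ell_D}+G,\qquad M=\mu\,\vartheta\vartheta^\top+W,\qquad \mu=\frac{D^{-2\epsilon}}{f\sqrt D}. \tag{7}$$

Here $G\sim N(0,I_D)$, $W$ is GOE, and $\vartheta,G,W$ are independent.

**Proposition 4.1.** *There is a law $\Lambda$ on nonnegative integer vectors, with $\Lambda(\|\vartheta\|_\infty\le\ell_D)=1-o(1)$, such that the following holds. Every polynomial-time estimator $\hat\vartheta(z,M)$ yields a polynomial-time test for planted clique with exponent $\epsilon$ on $D+1$ vertices. The type I error is negligible, and the power is at least*

$$\mathbb P_{\vartheta\sim\Lambda}\big(\#\{l:\hat\vartheta_l\ne\vartheta_l\}\le fD^{1-\epsilon}\big)-o(1).$$

*The error terms are uniform in $f$.*

The difficulty is to produce $z$ without knowing the clique. We draw the side information first. We then draw a linear map that makes the image of any candidate clique consistent with it.

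### 4.2 From a Spiked Matrix to an Observational Study

Suppose that (6) holds, $\alpha>\beta$ and $\kappa<2k$. In (4) and (7), take

$$\frac1\delta=\lceil n^{2/\kappa}\rceil,\quad \frac1h=\lceil\delta^{-\sigma/\gamma}\rceil,\quad a=D^{-2\epsilon}\delta^\alpha,\quad b=D^{-2\epsilon}\delta^\beta,\quad f=\delta^{\alpha-\beta}. \tag{8}$$

Then $K\ge n$ and $N=n^2/K\asymp D\delta^{-2\sigma}$. The two conditions in (6) give $N\gtrsim D^2$ and $f\ge D^{-1/2}$, respectively.

**Proposition 4.2.** *Under (8), a randomized polynomial-time map sends $(z,M)$ to $n$ observations whose law given $\vartheta$ is within $o(1)$ of $\mathbb M_{\vartheta/\ell_D}$ in total variation. This holds uniformly over $\|\vartheta\|_\infty\le\ell_D$.*

## 5 Illustration

Return to $k=16$, $d=1$, $\alpha=3$ and $\beta=\gamma=1$. Condition (6) holds, $\kappa=28$ and $\rho=4$. The table gives the exponent $e$ of each rate $n^{-e}$. The oracle exponent is $1/3$.

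| $q$ | $1$ to $3$ | $4$ | $6$ | $12$ | $\infty$ |
|---|---|---|---|---|---|
| Minimax | $1/3$ | $1/3$ | $1/3$ | $13/42$ | $2/7$ |
| Polynomial time, under (PC) | $1/3$ | $9/28$ | $13/42$ | $25/84$ | $2/7$ |
| CATE analogy | $2/7$ | $2/7$ | $2/7$ | $2/7$ | $2/7$ |

For $3<q\le6$, the oracle exponent is attainable, but not in polynomial time. The same table holds with a single covariate, $\alpha=3/16$ and $\beta=1/16$.

## 6 Discussion

Confounding has both a statistical and a computational cost in counterfactual density estimation. In region (6), the two are described by the same function, evaluated at $q$ and at $2q$. Under (PC), no polynomial-time refinement of doubly robust estimation can therefore be minimax optimal for all the integrated risks considered here. There is no such obstruction for $L_1$ or $L_2$ risk.

Several questions remain. Outside (6), we show only that the best polynomial-time rate lies between $R_n(q)$ and $R_n(2q)$, up to logarithms. We have not optimized those logarithms, and our estimators use the smoothness parameters. Nikol'skii classes and rough designs would need further work.

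# Supplementary Materials

## A Useful Lemmas

We use three standard results.

**Bernstein's inequality** (Tropp, 2012). Let $T_i$ be independent centered $D\times D$ matrices with $\|T_i\|\le b_0$. Suppose that $\sum_i\mathbb ET_iT_i^\top$ and $\sum_i\mathbb ET_i^\top T_i$ have norm at most $v_0$. Then $\|\sum_iT_i\|\le\sqrt{2v_0x}+b_0x$ with probability at least $1-2De^{-x}$. The scalar case is $D=1$.

**Maurey's lemma** (Pisier, 1981). For each integer $j\ge1$, the convex hull of $D$ Euclidean vectors of norm at most $b$ is covered by $D^j$ balls of radius $b/\sqrt j$.

**Assouad's lemma** (Tsybakov, 2009, Theorem 2.12). Suppose that laws indexed by $\{\pm1\}^s$ have Kullback–Leibler divergence at most one between neighbors. Then every estimator of the index has worst-case expected Hamming error at least a constant times $s$.

**Lemma A.1.** *Consider any layer in the Poisson model, with $K$ and $D$ at most polynomial in $n$.*

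*(a) For every $c$, $\mathbb E\{c^\top(\hat\theta-\theta)\}^2\lesssim D\|c\|^2/N$.*

*(b) For $|S|=|S'|=s$ and $x\ge1$, each of the following holds with probability at least $1-2e^{-x}$:*

$$|c_S^\top(\hat\theta-\theta)|\lesssim\sqrt{\frac{Dx}{Ns}}+\ell^2\frac{Dx}{Ns},\qquad |c_S^\top(\hat\Gamma-\Gamma)c_{S'}|\lesssim\sqrt{\frac{D^2x}{Ns^2}}+\ell^2\frac{D^2x}{Ns^2}.$$

*(c) If $D\le N$, then $\|\hat\Gamma-\Gamma\|/D\lesssim\ell^3\sqrt{D/N}$ with probability $1-O(n^{-5})$.*

*Proof.* Without truncation, $\hat\theta$ and $\hat\Gamma$ are unbiased. Since $K\ge n$, each cube count is Poisson with bounded mean. Truncation at $\ell$ therefore adds negligible bias, and it only reduces the second moments below.

Write $\hat V_m$ for the $m$th row, viewed as a column vector. Boundedness of $u$, $v$ and $e_m$ gives

$$\mathbb E\hat U_m^2\lesssim \frac Kn,\qquad \|\mathbb E\hat V_m\hat V_m^\top\|\lesssim\frac{KD}n,\qquad |\hat U_m|\lesssim\frac{\ell K}n,\qquad \|\hat V_m\|_1\lesssim\frac{\ell KD}n.$$

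Different cubes and different processes are independent. Hence $c^\top\hat\theta$ has variance $O(D\|c\|^2/N)$, and its summands are $O(\ell^2D\|c\|_\infty/N)$. Similarly, $c^\top\hat\Gamma c'$ has variance $O(D^2\|c\|^2\|c'\|^2/N)$, and its summands are $O(\ell^2D^2\|c\|_\infty\|c'\|_\infty/N)$. This proves (a), and Bernstein's inequality gives (b).

For (c), the matrices $\hat V_m^{(1)}\hat V_m^{(2)\top}/(KD)$ have norm $O(\ell^2D/N)$. Since $\mathbb E\|\hat V_m\|^2\lesssim KD^2/n$, their variance parameter is at most a constant times

$$K\cdot\frac1{(KD)^2}\cdot\frac{KD^2}n\cdot\frac{KD}n=\frac DN.$$

Apply Bernstein's inequality with $x\asymp\ell$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Split the sample into thirds. Except with negligible probability, each third has at least $n/(6L)$ treated units.

From the treated units in the first third, form the projection estimator of $g$ onto the range of $\Pi_{\delta_0}$, where $\delta_0\asymp(\ell/n)^{1/(2\eta+k)}$. Truncate it below at $1/(2L)$ to obtain $\hat g$. By Taylor's theorem and Bernstein's inequality,

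$$\|\hat g-g\|_\infty\lesssim\delta_0^\eta\lesssim\ell r_0$$

with probability $1-O(n^{-5})$, and on this event the truncation is inactive. Since $p-\int uv\,dx=\int w\nu(1-g/\hat g)\,dx$, part (a) follows.

On each cube of side $\delta_0$, the polynomial $\hat g$ is within $O(\delta_0^\eta)$ of a Taylor polynomial of $g$. By rescaling and equivalence of norms on polynomials, all its derivatives are $O(1)$. Now $u=\mathbb P(A=1)g/(\pi\hat g)$, $v=g\nu$ and $\delta_0\ge n^{-1/k}$, which proves (b).

From the second third, take a Poisson$(n/12)$ number of covariates and retain each with probability $1/\{2L\hat g(X)\}$. This gives $\mathcal N_0$. From the treated units in the last third, take three disjoint groups of independent Poisson$(n')$ sizes. The probability of running out of observations is negligible, which proves (c). ∎

### B.2 Proof of Lemma 3.2

The claim is trivial if $F\ge1$, so assume $F<1$. By the definition of $F$,

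$$\frac D{NF}\le\frac{t^4}{a^4}\le1,\qquad \frac{a^2b^2}{NF}\le t^4. \tag{B.1}$$

*Algorithm 1.* Define $\Delta$ like $\hat\Delta$, with $\Gamma$ in place of $\hat\Gamma$. Apply Lemma A.1(b) with $x\asymp s\ell$ and take a union bound over at most $D^{2s}$ pairs. Since $s\ge FD$, (B.1) gives

$$\max_{S,S'}|\hat\Delta-\Delta|\lesssim\ell^3t^2/a^2$$

with probability $1-O(n^{-5})$. For large $n$, this maximum is at most $\zeta$. On this event, distinct members of $\mathcal M$ have $\Delta>\zeta$, while $\Delta(S,S^*)\le3\zeta$ for all $S$.

The quantity $\Delta$ is the squared distance between the points $Vc_S/\sqrt K$. These lie in the convex hull of $D$ vectors of norm at most $b$. Take $j=\lceil a^2b^2/t^2\rceil\le2a^2b^2/t^2$. The balls in Maurey's lemma have radius at most $t/a\le\sqrt\zeta/2$, so $|\mathcal M|\le D^j$.

The family $\mathcal M$ is independent of $\hat\theta$. Lemma A.1(b) with $x\asymp j\ell$, together with (B.1), therefore gives

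$$\max_{S\in\mathcal M}|c_S^\top(\hat\theta-\theta)|\lesssim\ell^3t$$

with probability $1-O(n^{-5})$. By (3), we also have $|(c_S-c_{S^*})^\top\theta|\le a\sqrt{3\zeta}=\sqrt3\,\ell^2t$.

Thus the objective in Step 3 is $O(\ell^3t)$ at $\theta$, and so $\max_S|c_S^\top(\tilde\theta-\theta)|\lesssim\ell^3t$. Consequently at most $s-1\le FD$ coordinates have error above $\ell^4t$, and at most $FD$ have error below $-\ell^4t$. Hence $\mathsf f\le2F$.

*Algorithm 2.* Put $\zeta'=\zeta\sqrt F$. By (B.1) and Lemma A.1(c), $\|\hat\Gamma-\Gamma\|/D\le\zeta'$ with probability $1-O(n^{-5})$. Condition on such a $\hat\Gamma$.

Since $\operatorname{tr}(\Gamma/D)\le b^2$, Weyl's inequality gives $\operatorname{rank}Q\le b^2/\zeta'$. Every unit vector $c$ in the kernel of $Q$ satisfies $c^\top\Gamma c\le3D\zeta'$. By (3), $\|(I-Q)\theta\|^2\le3a^2D\zeta'$. Independence, Lemma A.1(a) and (B.1) now yield

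$$\frac1D\,\mathbb E\big(\|Q\hat\theta-\theta\|^2\mid\hat\Gamma\big)\lesssim a^2\zeta'+\frac{b^2}{N\zeta'}\lesssim\ell^4t^2\sqrt F.$$

Markov's inequality finishes the proof. ∎

### B.3 Proof of Theorem 3.1

Work in the Poisson model of Lemma 3.1. Let $\mathcal G$ be the intersection of the high-probability events used below. There are $O(\ell^2)$ of them, so $\mathbb P(\mathcal G^c)\lesssim\ell^2n^{-5}$. The final estimator is bounded by $6\ell^6$, so $\mathcal G^c$ contributes $o(r_0)$ to the risk.

*Step 1: a fixed accuracy $t$.* The discarded layers contribute at most $\sum_{\delta<\delta_-}O(\delta^\sigma)\lesssim t$ to any bin average.

Every layer on which we use $\hat\theta$ has $N\gtrsim D/t^2$. For detail layers this follows from $\delta\ge\delta_+$. For base layers it follows from $N\asymp n$ and $t\ge r_0$. Lemma A.1(b) with $s=1$ and $x\asymp\ell$ bounds the coordinatewise error of these layers by $O(\ell^3t)$.

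Let $E_t$ be the union of the blocks containing a bin on which some $\tilde\theta$ has error above $\ell^4t$. There are $O(\ell)$ layers, so on $\mathcal G$ all bin averages outside $E_t$ have error $O(\ell^5t)$.

A univariate polynomial of degree at most $\lfloor\gamma\rfloor$ with zero average on $\lfloor\gamma\rfloor+1$ disjoint intervals has a root in each, and so vanishes. By tensorization, the reconstruction in Algorithm 3 is well defined and reproduces Taylor polynomials. By rescaling, it is uniformly bounded in supremum norm. Its approximation error is therefore $O(D^{-\gamma/d})=O(t)$, and on $\mathcal G$,

$$|\hat p_t-p|\le\ell^6t\quad\text{outside }E_t. \tag{B.2}$$

*Step 2: the size of $E_t$.* We claim that for every finite $q$,

$$F\lesssim\{R_n(q)/t\}^q\qquad\text{whenever }\delta_-\le\delta<\delta_+. \tag{B.3}$$

This range of $\delta$ is empty unless $t<r_\infty$. Since $t\ge\max(r_0,r_1)$, a nonempty range forces $\kappa<2k$ and $\alpha>\beta$. In particular, $2\sigma<k$. We have

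$$F\asymp n^{-2}t^{-4}\big(t^{-d/\gamma}\delta^{4\alpha-k}+\delta^{2\sigma-k}\big).$$

At $\delta=\delta_-$, this is of order

$$F_1(t)=n^{-2}t^{-(\kappa-\rho)/\sigma}.$$

The second summand decreases in $\delta$, and the first is nonincreasing if $4\alpha\le k$. If $4\alpha>k$, the first is bounded by its value at $\delta_+$, which is

$$F_2(t)=t^{-2}\delta_+^{4\alpha}.$$

Both $t^qF_1(t)$ and $t^qF_2(t)$ are multiples of powers of $t$, so it suffices to check endpoints.

- We have $F_1(r_1)=1$.
- If $4\alpha>k$, then $F_2(r_0)=r_0^{-2}n^{-4\alpha/k}\le1$.
- At $t=r_\infty$ we have $\delta_-=\delta_+=n^{-2/\kappa}$, and both $F_1$ and $F_2$ are at most $n^{-2\rho/\kappa}$.

Hence $t^qF\lesssim r_0^q+r_1^q+r_\infty^qn^{-2\rho/\kappa}$, which proves (B.3).

Let $R=R_n(q)$ for Algorithm 1 and $R=R_n(2q)$ for Algorithm 2. Apply Lemma 3.2 and (B.3), with $2q$ in place of $q$ for Algorithm 2. This bounds the Lebesgue measure of $E_t$:

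$$t^q\,\mathbb E(|E_t|\mathbf 1_{\mathcal G})\lesssim\ell R^q.$$

*Step 3: combining accuracies.* If $y\notin E_{t_0}\cup\dots\cup E_{t_j}$, then (B.2) and induction give $\tilde p_j(y)=\hat p_{t_j}(y)$. If $j$ is the first index with $y\in E_{t_j}$, then the error before step $j$ is at most $2\ell^6t_j$. All remaining steps move the estimate by at most $6\ell^6t_j$ in total. Therefore

$$\mathbb E\big(\|\tilde p_J-p\|_q^q\mathbf 1_{\mathcal G}\big)\le(8\ell^6)^q\Big\{t_J^q+\sum_jt_j^q\,\mathbb E(|E_{t_j}|\mathbf 1_{\mathcal G})\Big\}\lesssim\ell^{6q+2}R^q.$$

Jensen's inequality proves the result for finite $q$. For $q=\infty$, use the same pointwise bound and the fact that $E_t$ is empty when $t\ge r_\infty$. ∎

### B.4 Proof of Theorem 3.2

For the term $r_0$, take $X$ uniform, $\pi=1/2$, uniform control outcomes, and $\nu=p=1+ch^\gamma\Psi_\xi$ with $\xi\in\{\pm1\}^D$. Neighbors have divergence $O(c^2nh^{2\gamma+d})$. Assouad's lemma with $h\asymp n^{-1/(2\gamma+d)}$ gives $L_1$ risk $\gtrsim r_0$, and hence the same bound for all $q$. We may now assume $\kappa<2k$.

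Under $\mathbb M_\xi$, the observations are assigned to covariate cubes independently and uniformly. Given this assignment, different cubes are independent. If cube $m$ has $r$ observations, their density relative to the uniform law over that cube is

$$\mathcal L_\xi=\sum_{T\subset\{1,\dots,r\},\ |T|\text{ even}}\ \prod_{i\in T}\phi_\xi(Z_i),\qquad \phi_\xi=B_m(X)\{a(1-A)+bA\Psi_\xi(Y)\}. \tag{B.4}$$

This is the average of $\prod_i(1+\phi_\xi(Z_i))$ and $\prod_i(1-\phi_\xi(Z_i))$. Thus $\mathcal L_\xi\ge2^{-r}$ when $a,b\le1/2$.

Restrict to $\xi\in\{\pm1\}^s\times\{0\}^{D-s}$. For neighbors $\xi,\xi'$, write $\phi_\xi=\phi_0+\phi_1$ and $\phi_{\xi'}=\phi_0-\phi_1$. The functions $\phi_0,\phi_1$ are centered and have disjoint supports. Their second moments satisfy

$$x_0\le a^2+b^2(s-1)/D,\qquad x_1\le b^2/D.$$

Products over different sets $T$ are orthogonal, so

$$\|\mathcal L_\xi-\mathcal L_{\xi'}\|_2^2=2\sum_{j\text{ even}}\binom rj\{(x_0+x_1)^j-(x_0-x_1)^j\}\le4r(r-1)2^rx_0x_1.$$

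Here we used $(x_0+x_1)^j-(x_0-x_1)^j\le2jx_0x_1$, which holds for even $j$ when $x_0+x_1\le1$.

For $r\sim\mathrm{Bin}(n,1/K)$ with $K\ge n$, we have $\mathbb E\{r(r-1)4^r\}\lesssim n^2/K^2$. Bounding each conditional Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(\mathbb M_\xi,\mathbb M_{\xi'})\lesssim\frac{n^2}K\,\frac{b^2}D\Big(a^2+\frac{b^2(s-1)}D\Big). \tag{B.5}$$

Given $\hat p$, choose the nearest density in (5), and let $H$ be the Hamming error of its index. Then $\|\hat p-p\|_q\gtrsim ab\,(s/D)^{1/q}H/s$. If the divergences in (B.5) are at most one, Assouad's lemma gives risk $\gtrsim ab\,(s/D)^{1/q}$.

Take $a=c\delta^\alpha$ and $b=c\delta^\beta$, with $c$ small. When $h\asymp\delta^{\sigma/\gamma}$, the right side of (B.5) is of order

$$c^4n^2\delta^\kappa\{1+\delta^{-2(\alpha-\beta)}(s-1)/D\}.$$

Each of the following choices has $K\ge n$ and makes (B.5) small.

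1. Take $\delta\asymp n^{-2/\kappa}$, $h\asymp\delta^{\sigma/\gamma}$ and $s=\lceil D\delta^{2(\alpha-\beta)_+}\rceil$. Then $s/D\gtrsim\delta^\rho$, which gives the third term of (2).
2. If $\rho=2(\alpha-\beta)_+$, take $\delta\asymp n^{-2/(\kappa-\rho)}$, $h\asymp\delta^{\sigma/\gamma}$ and $s=D$. This gives $r_1$.
3. If $\rho=\sigma d/\gamma$, take $\delta\asymp n^{-2/(k+2\sigma)}$ and $h=D=s=1$. This also gives $r_1$. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

Let the clique size be $s_0+1$, so that $s_0\asymp D^{1/2-\epsilon}$. We run the procedure below once for each vertex, and declare a clique if any run does. It suffices to show that each run has negligible type I error, and that a run started at a clique vertex has the stated power.

*Step 1: Gaussian entries.* Delete the chosen vertex, and place its adjacency row on the diagonal of the remaining $D\times D$ adjacency matrix. Under the null, the entries on and above the diagonal are independent fair bits. If the chosen vertex is in the clique, they are instead equal to one on $\mathcal C\times\mathcal C$, where $\mathcal C$ is the rest of the clique. Condition on $\mathcal C$.

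Let $\varphi$ denote the standard normal density. Replace each one by a $N(1/\ell_D,1)$ draw. Replace each zero by a draw from the density proportional to $\{2\varphi(x)-\varphi(x-1/\ell_D)\}_+$, using rejection sampling.

The removed negative part lies in $x>\ell_D\log2$ and has negligible mass. A fair bit therefore becomes $N(0,1)$ up to negligible error. After adding independent $N(0,1)$ noise to the diagonal, we have

$$M_{\mathrm{cl}}=\ell_D^{-1}\mathbf 1_{\mathcal C}\mathbf 1_{\mathcal C}^\top+\mathrm{GOE}$$

up to negligible total variation. Under the null the first term is absent.

*Step 2: side information.* Put

$$T=\lceil\log_2D\rceil,\qquad \lambda_j=\frac{2^{-j}}{\ell_D},\qquad \varpi_0=\frac f{s_0},\qquad \varpi(x)=\frac{\varpi_0e^x}{1-\varpi_0+\varpi_0e^x}.$$

On $[-1,1]$ we have $\varpi_0/e\le\varpi\le e\varpi_0$ and $|\varpi'|\le e\varpi_0$.

Independently for each $l\le D$, draw $(z_{1l},\dots,z_{Tl})\in[-\ell_D,\ell_D]^T$ with density proportional to

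$$(1-\varpi_0+\varpi_0e^{x_l})^{s_0}\prod_{j\le T}\varphi(z_{jl}),\qquad x_l=\sum_{j\le T}\lambda_jz_{jl}\in[-1,1].$$

The first factor lies between two positive constants, so rejection sampling is efficient. Given these draws, generate a $D\times D$ matrix $H$ with independent entries $H_{li}\sim\mathrm{Bernoulli}(\varpi(x_l))$. None of this uses $\mathcal C$.

Define $\vartheta=H\mathbf 1_{\mathcal C}$. Its law $\Lambda$ does not depend on $\mathcal C$. Given $z_1,\dots,z_T$, its coordinates are independent binomials with means $\bar\vartheta_l=s_0\varpi(x_l)\asymp f$. Their variances are of order $f$, and their fourth central moments are $O(f)$. Put $\vartheta^\circ=\vartheta-\bar\vartheta$. A binomial tail bound and Chebyshev's inequality give, with probability $1-o(1)$,

$$\|\vartheta\|_\infty\le\ell_D,\qquad \|\vartheta^\circ\|^2\asymp fD. \tag{C.1}$$

The joint density of $(z_{jl})_{j\le T}$ and $(H_{li})_{i\in\mathcal C}$ is proportional to

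$$\varpi_0^{\vartheta_l}(1-\varpi_0)^{s_0-\vartheta_l}\prod_{j\le T}\varphi(z_{jl})e^{\lambda_j\vartheta_lz_{jl}}.$$

Thus, given $\vartheta$, the $z_{jl}$ are independent $N(\lambda_j\vartheta_l,1)$ variables conditioned to lie in $[-\ell_D,\ell_D]$. When $\|\vartheta\|_\infty\le\ell_D$, this conditioning has negligible effect.

Draw one more vector $z_{T+1}\sim N(0,I)$. It is close in law to $N(\lambda_{T+1}\vartheta,I)$, because $\lambda_{T+1}\|\vartheta\|\le D^{-1/2}$. Up to $o(1)$ in total variation, we therefore have

$$z_j=\lambda_j\vartheta+G_j,\qquad j=1,\dots,T+1, \tag{C.2}$$

where the $G_j$ are standard Gaussian vectors, independent of each other and of $\vartheta$.

*Step 3: the centered spike.* Let $\tilde H_{li}=H_{li}-\varpi(x_l)$ and $S=\ell_D^2\varpi_0D$. Since $\varpi_0D\gtrsim D^\epsilon$, Bernstein's inequality gives $\|\tilde H\|^2\le S$ with probability $1-o(1)$. If this fails, declare no clique. Otherwise, the matrix

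$$O=\big[\tilde H/\sqrt S,\ \ (I-\tilde H\tilde H^\top/S)^{1/2}\big]$$

has orthonormal rows.

Pad $M_{\mathrm{cl}}$ with independent GOE entries to size $2D\times2D$, and multiply by $O$ on the left and $O^\top$ on the right. Since $\tilde H\mathbf 1_{\mathcal C}=\vartheta^\circ$, the result is $\vartheta^\circ\vartheta^{\circ\top}/(\ell_DS)$ plus GOE noise. Add and subtract a fresh GOE matrix, and divide by $\sqrt2$. This gives

$$M_0=\mu_0\vartheta^\circ\vartheta^{\circ\top}+W_0,\qquad M_0'=\mu_0\vartheta^\circ\vartheta^{\circ\top}+W_0',\qquad \mu_0=\frac{s_0}{\sqrt2\,\ell_D^3fD}.$$

The GOE matrices $W_0,W_0'$ are independent of each other and of $(H,z_1,\dots,z_{T+1})$. Under the null the spikes are absent.

*Step 4: undoing the centering.* We analyze this step under (C.2). Define, coordinatewise,

$$\bar\vartheta^{(0)}=0,\qquad \bar\vartheta^{(j)}=s_0\,\varpi\Big(\sum_{i\le j}\lambda_iz_i\Big),\qquad \Delta_j=\bar\vartheta^{(j)}-\bar\vartheta^{(j-1)}.$$

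In these formulas we clip the entries of $z_i$ to $[-\ell_D,\ell_D]$, which changes nothing for the actual draws. Then $\sum_{j\le T}\Delta_j=\bar\vartheta$, and $\Delta_j$ depends only on $z_1,\dots,z_j$.

The bounds on $\varpi$ and $\varpi'$ give $\|\Delta_j\|\le2ef2^{-j}\sqrt D$. Hence $v_j=\mu_0\Delta_j/\lambda_{j+1}$ has norm $O(D^{-\epsilon})\le1$. Using fresh matrices $\Xi_j$ with independent standard normal entries, compute

$$M_j=v_jz_{j+1}^\top+(I-v_jv_j^\top)^{1/2}\,\Xi_j=\mu_0\Delta_j\vartheta^\top+W_j,\qquad j=1,\dots,T,$$

where $W_j=v_jG_{j+1}^\top+(I-v_jv_j^\top)^{1/2}\Xi_j$.

Condition on $\vartheta$, $W_0$, $G_1,\dots,G_j$ and $\Xi_1,\dots,\Xi_{j-1}$. These determine $v_j$ and $W_1,\dots,W_{j-1}$. The columns of $W_j$ are conditionally independent centered Gaussian vectors with covariance $v_jv_j^\top+(I-v_jv_j^\top)=I$. It follows that $W_0,\dots,W_T$ are independent of each other and of $(\vartheta,z_1)$.

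Expanding $\vartheta^\circ\vartheta^{\circ\top}$ now gives

$$M_0+\sum_{j\le T}(M_j+M_j^\top)-\mu_0\bar\vartheta\bar\vartheta^\top=\mu_0\vartheta\vartheta^\top+\sqrt{2T+1}\,W,$$

where $W$ is GOE and independent of $(\vartheta,z_1)$. For large $D$ we have $\mu_0/\sqrt{2T+1}\ge\mu$. After rescaling and adding noise, we obtain $M$ as in (7), with $z=z_1$.

*Step 5: the test.* Compute $\hat\vartheta(z,M)$, clip it to $[0,\ell_D]^D$, and put $\hat\vartheta^\circ=\hat\vartheta-\bar\vartheta$. Declare a clique if $\hat\vartheta^\circ\ne0$ and

$$\hat\vartheta^{\circ\top}M_0'\,\hat\vartheta^\circ/\|\hat\vartheta^\circ\|^2>D^{1/8}.$$

The matrix $W_0'$ has not been used. Under the null the statistic is therefore conditionally $N(0,2)$, up to the negligible error of Step 1. The type I error is negligible.

Under the alternative, suppose that (C.1) holds and $\hat\vartheta$ makes at most $fD^{1-\epsilon}$ errors. Then

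$$\|\hat\vartheta^\circ-\vartheta^\circ\|^2\le\ell_D^2fD^{1-\epsilon}=o(\|\vartheta^\circ\|^2).$$

The statistic is conditionally normal with variance two and mean of order $\mu_0fD\asymp D^{1/2-\epsilon}/\ell_D^3$. It exceeds $D^{1/8}$ with probability $1-o(1)$. ∎

### C.2 Proof of Proposition 4.2

Put $\xi=\vartheta/\ell_D$, $\tau_0=a$, and $\tau_l=b\xi_l$ for $l\ge1$. Give an observation the label $\iota(Z)=0$ if it is a control, and the index of its outcome bin otherwise. Then

$$\phi_\xi(Z)=\chi(Z)\,\tau_{\iota(Z)},$$

where $\chi$ is known and $|\chi|\le1$. Thus (B.4) is a polynomial in the products $\tau_l\tau_{l'}$. We use rejection sampling with an estimated acceptance probability.

*Step 1: independent estimates of the products.* One $N(x,s^2)$ variable yields $J$ independent $N(x,Js^2)$ variables. Indeed, add $s\sqrt J(G_i-\bar G)$ to it, where $G_1,\dots,G_J$ are standard normal with average $\bar G$.

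Make $J_1=\lceil D^\epsilon N/D\rceil$ copies of each $z_l$ and multiply them by $2ab$. Their mean is $\tau_0\tau_l$. Make $J_2=\lceil D^\epsilon N/D^2\rceil$ copies of each $M_{ll'}$, $l\le l'$, and multiply them by $b^2/(\mu\ell_D^2)$. Their mean is $\tau_l\tau_{l'}$.

By (8) and $D^2\lesssim N\asymp D\delta^{-2\sigma}$, the standard deviations are at most constant multiples of

$$ab\sqrt{J_1}\lesssim D^{-7\epsilon/2},\qquad \frac{b^2\sqrt{J_2}}{\mu}\lesssim D^{-3\epsilon/2}\delta^{2\beta-\sigma}f=D^{-3\epsilon/2}.$$

The means are at most $D^{-4\epsilon}$ in absolute value. Clip all copies to $[-D^{-\epsilon},D^{-\epsilon}]$, which changes their means negligibly. The product $\tau_0^2$ is known.

*Step 2: sampling.* First suppose that unlimited independent copies are available. Assign the $n$ observations to cubes independently and uniformly, and let $n_m$ be the counts. Since $K\ge n$, a binomial tail bound and Markov's inequality show that, with probability $1-o(1)$,

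$$\max_mn_m\le\ell,\qquad \sum_mn_m(n_m-1)\le N\ell. \tag{C.3}$$

If (C.3) fails, return arbitrary data.

For each occupied cube, draw $\lceil\ell^2\rceil$ independent proposals, each consisting of $n_m$ uniform observations over that cube. For every pair within a proposal, take a fresh copy of the product indexed by its two labels. In each term of (B.4), pair consecutive elements of $T$ and substitute these copies. Call the resulting sum $\hat{\mathcal L}$. It has at most $2^\ell\le n$ terms.

No copy appears twice within one term. Given the proposal, $\hat{\mathcal L}$ therefore has mean $\mathcal L_\xi$ up to negligible error. Also,

$$|\hat{\mathcal L}-1|\le(1+D^{-\epsilon/2})^\ell-1\le1/2.$$

Accept each proposal with probability $\hat{\mathcal L}/2$, and keep the first one accepted. Except with negligible probability, every cube has an acceptance. The retained proposals are independent across cubes and have densities $\mathcal L_\xi$, up to negligible error. The output is thus within $o(1)$ of $\mathbb M_\xi$.

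*Step 3: the copies suffice.* Condition on counts satisfying (C.3). The demand for a given pair of labels is a sum over independent proposals of variables in $[0,\ell^2]$. Its mean is $O(\ell^3N/D)$ for labels $\{0,l\}$, and $O(\ell^3N/D^2)$ for two positive labels.

Since $N\gtrsim D^2$ and $D$ grows as a power of $n$, Bernstein's inequality shows that the demand exceeds $J_1$ or $J_2$, respectively, with negligible probability. A union bound couples the actual sampler to the unlimited one. ∎

### C.3 Proof of Theorem 4.1

If $R_n(2q)\asymp R_n(q)$, apply Theorem 3.2. Otherwise $q<\infty$, $\alpha>\beta$, $\kappa<2k$, and the third term of $R_n(2q)$ dominates. By (6), $\rho=2(\alpha-\beta)$. With the choices (8), we therefore have

$$R_n(2q)\asymp\delta^\sigma f^{1/q}.$$

Assume without loss of generality that $\epsilon'\le1$, and set $\epsilon=\epsilon'/12$. Suppose that a polynomial-time $\hat p$ has maximal risk below $n^{-\epsilon'}R_n(2q)$ for infinitely many $n$. Restrict attention to those $n$.

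Given $(z,M)$ with $\vartheta\sim\Lambda$, generate data by Proposition 4.2 and apply $\hat p$. When $\|\vartheta\|_\infty\le\ell_D$, all components of $\mathbb M_{\vartheta/\ell_D}$ come from $\mathcal P$ and have the same target $p$. By Markov's inequality, with probability $1-o(1)$,

$$\|\hat p-p\|_q\le n^{-6\epsilon}\delta^\sigma f^{1/q}. \tag{C.4}$$

For each $l$, draw $y_l$ uniformly from the copy, in bin $l$, of the cube on which $\Psi=1$. By (5),

$$p(y_l)=1+\Delta\vartheta_l,\qquad \Delta=\frac{ab\|B\|_2^2}{2\ell_D}.$$

Let $\hat\vartheta_l$ be the integer nearest to $\{\hat p(y_l)-1\}/\Delta$. Given a $\hat p$ satisfying (C.4), the expected number of errors is at most a constant times

$$D\,\frac{\|\hat p-p\|_q^q}{\Delta^q}\lesssim fD\,\big(n^{-6\epsilon}\ell_DD^{4\epsilon}\big)^q=o(fD^{1-\epsilon}),$$

where we used $D\lesssim n$. Proposition 4.1 now gives a planted clique test with power $1-o(1)$ and negligible type I error.

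For a given $D$, only polynomially many values of $n$ lead to that $D$ in (8), and each is at most polynomial in $D$. Run the test for all of them, and declare a clique if any run does. This is one polynomial-time test whose total error tends to zero along an infinite sequence of graph sizes, contradicting (PC). ∎

### C.4 Proof of Corollary 4.1

(a) The case $q=\infty$ is immediate. The third term of (2) is nondecreasing in $q$, and at $q=4$ it equals $n^{-(4\sigma+\rho)/(2\kappa)}$. This is at most $r_1$ if $\kappa-\rho\ge4\sigma$, and at most $n^{-1/2}\le r_0$ otherwise. Hence $R_n(2q)\asymp R_n(q)$ for $q\le2$.

(b) Choose $\gamma$ so that $c=d/\gamma<\min(2,q-2)$, and set

$$\sigma=\frac k{2+2c},\qquad \alpha=\frac{\sigma(2+c)}4,\qquad \beta=\frac{\sigma(2-c)}4.$$

Then (6) holds, $\rho=\sigma c$ and $\kappa=\sigma(4+3c)$. For every $q'$,

$$R_n(q')\asymp n^{-1/(2+c)}+n^{-2(1+c/q')/(4+3c)}.$$

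The second term is strictly increasing in $q'$, and it dominates by a power of $n$ exactly when $q'>4+2c$. Since $2q>4+2c$, the ratio $R_n(2q)/R_n(q)$ is of the order of a positive power of $n$. Theorems 3.1 and 4.1 complete the proof. ∎
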